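\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title[Reduction to the Halpern iteration]{On reducing modified Halpern and Tikhonov-Mann iterations to the Halpern iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cheval, Kohlenbach and Leu\c{s}tean showed that, for a given nonexpansive mapping, the modified Halpern and Tikhonov-Mann iterations converge or diverge together. We determine when they can be reduced further, to the ordinary Halpern iteration with coefficients $1/(n+2)$. In Banach and Busemann spaces, each direction of this reduction holds if and only if the anchoring coefficients satisfy an explicit condition, and the Mann coefficients play no role. In $W$-hyperbolic spaces the Mann step can change the limit, destroy convergence or create it: the sets of constant Mann coefficients for which the iteration converges are exactly the closed subsets of $(0,1]$, and all of them occur in one compact subset of $\R^4$. As a consequence, equivalence with the Halpern iteration in all $W$-hyperbolic spaces requires in addition that the Mann coefficients tend to $1$. For a special choice of scalars we also transfer rates of metastability in both directions, with no smoothness assumption.
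\end{abstract}

\maketitle

\section{Introduction}

We describe the problem first for a nonexpansive self-mapping $T$ of a bounded closed convex subset $C$ of a Banach space, with an anchor $u\in C$. The \emph{Halpern iteration} \cite{Hal67}, with its usual coefficients, is
\begin{equation}\label{H}
h_{n+1}=\frac1{n+2}\,u+\frac{n+1}{n+2}\,Th_n .
\end{equation}
Allowing other coefficients and inserting a Mann step gives the \emph{modified Halpern iteration} of Kim and Xu \cite{KimXu05},
\begin{equation}\label{MH}
y_{n+1}=(1-\beta_{n+1})u+\beta_{n+1}\big((1-\lambda_n)y_n+\lambda_nTy_n\big).
\end{equation}
Performing the two steps in the opposite order gives the \emph{Tikhonov-Mann iteration} $(x_n)$ of \cite{CheLeu22}, which extends the scheme studied in \cite{BotCseMei19}.

Cheval, Kohlenbach and Leu\c{s}tean \cite{CKL} proved that, for the same scalars, $(x_n)$ converges if and only if $(y_n)$ does. Their reduction applies to each individual $T$ and $u$ in any $W$-hyperbolic space, including spaces in which the iterations may diverge. We ask whether it can be continued down to \eqref{H}. For which scalars does $(y_n)$ converge exactly when $(h_n)$ does, for the same $T$ and $u$?

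We answer this for all scalars satisfying the conditions (H1)--(H5) of \cite{CKL}. Two further conditions on $(\beta_n)$ appear. Roughly, (R1) says that $1-\beta_n$ is close to a step function with boundedly many steps on every late interval over which its sum is at most $1$. Condition (R2) says that $1-\beta_n$ stays near every small value for a sufficiently long time. In Banach and Busemann spaces, convergence passes from $(h_n)$ to $(y_n)$ for all $T$ and $u$ if and only if (R1) holds, and from $(y_n)$ to $(h_n)$ if and only if (R2) holds (Theorem~\ref{main}). Both conditions hold when $1-\beta_n=cn^{-q}$ with $0<q\le1$, and both fail when $n(1-\beta_n)\to0$.

In $W$-hyperbolic spaces the answer is different. Take $\beta_n=1-2/n$ and $\lambda_n=\lambda$, the scalars for which linear rates of asymptotic regularity are obtained in \cite{CKL}. The set of $\lambda\in(0,1]$ for which $(y_n)$ converges is closed, and it is subject to no other restriction (Theorem~\ref{closed}). It follows that $(y_n)$ is equivalent to $(h_n)$ in all $W$-hyperbolic spaces if and only if (R1) and (R2) hold and $\lambda_n\to1$. The last condition was assumed in \cite{KimXu05,CunPan11,SchKoh12} and shown in \cite{CKL} to be unnecessary for convergence in CAT(0) spaces. For our question it cannot be dropped.

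All comparisons pass through Browder's path \cite{Bro67}. Shioji and Takahashi \cite{ShiTak97} derived the convergence of Halpern iterates from that of the path when the norm is uniformly G\^ateaux differentiable. Rates of metastability were transferred in this direction for CAT(0) spaces in \cite{KohLeu12,SchKoh12} and for uniformly smooth spaces in \cite{Kor15}. Without smoothness, the closest results are the Tauberian theorems for values of dynamic games \cite{LehSor92,Zil16,Khl18,Zil18}. For operators on Banach spaces satisfying a scaling assumption, Ziliotto \cite{Zil16} proved that Ces\`aro and Abel values converge together. In \cite[Theorem~1.8]{Zil18} he deduced convergence for weights that are close to step functions with boundedly many steps, and he showed by an example that monotonicity of the weights is not enough. Our sufficiency proofs and the estimates of Section~\ref{meta} adapt his method, and (R1) is modelled on his hypothesis. To our knowledge, the necessity of (R1) and (R2), which makes these into characterizations, and the description of the dependence on the Mann step are new.

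\section{$W$-spaces}

A \emph{$W$-hyperbolic space} \cite{Koh05} is a metric space $(X,d)$ with a mapping $W:X\times X\times[0,1]\to X$ such that
\[
\begin{array}{ll}
\text{(W1)} & d(z,W(x,y,s))\le(1-s)d(z,x)+sd(z,y),\\[1mm]
\text{(W2)} & d(W(x,y,s),W(x,y,s'))=|s-s'|\,d(x,y),\\[1mm]
\text{(W3)} & W(x,y,s)=W(y,x,1-s),\\[1mm]
\text{(W4)} & d(W(x,z,s),W(y,w,s))\le(1-s)d(x,y)+sd(z,w).
\end{array}
\]
These imply $W(x,y,0)=x$ and $d(x,W(x,y,s))=sd(x,y)$. A subset is \emph{convex} if it is closed under $W$. Following the terminology of \cite{DesLan15}, we call $X$ \emph{consistent} if
\begin{equation}\label{cons}
W(x,W(x,y,s),s')=W(x,y,ss')
\end{equation}
for all $x,y\in X$ and $s,s'\in[0,1]$. Normed spaces, always taken with their linear $W$, are consistent. So are the uniquely geodesic $W$-hyperbolic spaces, that is, the Busemann spaces, and in particular the CAT(0) spaces.

The following standard construction also produces spaces that are not consistent.

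\begin{lemma}\label{retract}
Let $P$ be a nonexpansive retraction of a normed space onto a subset $X$. Then $X$ is $W$-hyperbolic for $W(x,y,s)=P((1-s)x+sy)$.
\end{lemma}
\begin{proof}
(W3) is clear. (W1), (W4) and the inequality $\le$ in (W2) hold because $P$ is nonexpansive and fixes $X$. For $s\le s'$ we then have
\[ d(x,y)\le sd(x,y)+d(W(x,y,s),W(x,y,s'))+(1-s')d(x,y),\]
which gives equality in (W2).
\end{proof}

\section{The iterations and Browder's path}

By a \emph{problem} we mean a triple $(C,T,u)$, where $C$ is a bounded closed convex subset of a complete $W$-hyperbolic space, $T:C\to C$ is nonexpansive and $u\in C$. Let $D\in\N^*$ bound the diameter of $C$. A nonexpansive mapping with a fixed point on an unbounded closed convex set also defines a problem, by restriction to a closed ball around that point containing $u$. We use this without further comment.

For $t,\lambda\in[0,1]$ put
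\[ T_\lambda x=W(x,Tx,\lambda),\qquad \Phi_{t,\lambda}x=W(u,T_\lambda x,1-t).\]
Given sequences $(\beta_n)$, $(\lambda_n)$ in $[0,1]$, we write $a_n=1-\beta_{n+1}$. The two iterations are
\[ y_{n+1}=\Phi_{a_n,\lambda_n}y_n,\qquad x_{n+1}=T_{\lambda_n}W(u,x_n,\beta_n),\]
and $(h_n)$ is the case $a_n=1/(n+2)$, $\lambda_n=1$ of $(y_n)$. If $y_0=W(u,x_0,\beta_0)$, then $y_n=W(u,x_n,\beta_n)$ for all $n$ by \cite[Proposition~3.2]{CKL}. Hence
\begin{equation}\label{link}
d(x_n,y_n)\le D(1-\beta_n).
\end{equation}

By (W4), $T_\lambda$ is nonexpansive and $\Phi_{t,\lambda}$ is $(1-t)$-Lipschitz. For $t,\lambda\in(0,1]$ let $z^\lambda_t$ be the fixed point of $\Phi_{t,\lambda}$. The family $(z_t^\lambda)_t$ is \emph{Browder's path} for $T_\lambda$, and its convergence always refers to $t\to0$. For every $x\in C$,
\begin{equation}\label{approx}
d(x,z_t^\lambda)\le d(x,\Phi_{t,\lambda}x)/t .
\end{equation}

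\begin{lemma}\label{basic}
For $t,\lambda\in(0,1]$, $s,\mu\in[0,1]$ and $x\in C$,
\begin{equation}\label{key}
d(\Phi_{s,\mu}x,z_t^\lambda)\le(1-s)d(x,z_t^\lambda)+D\Big(|s-t|+t\,\frac{|\mu-\lambda|}{\lambda}\Big).
\end{equation}
If $z_t^\lambda\to p$, then $Tp=p$, and \eqref{key} also holds for $t=0$ with $z_0^\lambda:=p$.
\end{lemma}
\begin{proof}
Let $z=z_t^\lambda$. Then $\lambda d(z,Tz)=d(z,T_\lambda z)=td(u,T_\lambda z)\le tD$. By (W2) and (W4),
\[ d(\Phi_{s,\mu}z,\Phi_{s,\lambda}z)\le|\mu-\lambda|\,d(z,Tz),\qquad d(\Phi_{s,\lambda}z,z)\le D|s-t| .\]
Together with $d(\Phi_{s,\mu}x,\Phi_{s,\mu}z)\le(1-s)d(x,z)$ this gives \eqref{key}. The last assertion follows by letting $t\to0$.
\end{proof}

\begin{proposition}\label{repar}
In a consistent space, $z_t^\lambda=z^1_{t'}$, where $t'=t/(t+\lambda(1-t))$. Thus the convergence and the limit of the path do not depend on $\lambda$.
\end{proposition}
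\begin{proof}
Let $z=z^1_{t'}=W(Tz,u,t')$. By (W3) and \eqref{cons},
\[ T_\lambda z=W(Tz,z,1-\lambda)=W(Tz,u,(1-\lambda)t')=W(u,Tz,1-t'+\lambda t').\]
Since $(1-t)(1-t'+\lambda t')=1-t'$, another application of \eqref{cons} gives $\Phi_{t,\lambda}z=z$. Finally, $t\mapsto t'$ is an increasing bijection of $(0,1]$.
\end{proof}

\subsection{Conditions on the scalars}

We keep the numbering of \cite{CKL}:
\begin{align*}
&\text{(H1)}\ \ \sum_n a_n=\infty, &&\text{(H2)}\ \ \sum_n|a_{n+1}-a_n|<\infty, &&\text{(H3)}\ \ \sum_n|\lambda_{n+1}-\lambda_n|<\infty,\\
&\text{(H4)}\ \ a_n\to0, &&\text{(H5)}\ \ \liminf_n\lambda_n>0, &&\text{(H6)}\ \ \lambda_n\to1 .
\end{align*}
The scalars are \emph{admissible} if (H1)--(H5) hold. In that case $(\lambda_n)$ has a limit in $(0,1]$. By (H1), the convergence and the limit of $(y_n)$ do not depend on $y_0$. By \eqref{link} and (H4), every statement below about the convergence of $(y_n)$ also holds for $(x_n)$.

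An \emph{interval} is a nonempty finite set of consecutive natural numbers. For an interval $I$ define its \emph{mass} and its \emph{oscillation} by
\[ a(I)=\sum_{n\in I}a_n,\qquad \osc(I)=\min_{t\ge0}\sum_{n\in I}|a_n-t| .\]
The minimum is attained at a median of $(a_n)_{n\in I}$, which we take to be one of these numbers. The two additional conditions are the following.
\begin{itemize}
\item[(R1)] For every $\eta>0$ there are $K,N\in\N^*$ such that every interval $I\subseteq[N,\infty)$ with $a(I)\le1$ can be partitioned into at most $K$ intervals $I_i$ with $\sum_i\osc(I_i)\le\eta$.
\item[(R2)] For every $\eta>0$ there is $\delta>0$ such that, for every sufficiently small $t>0$, some interval $I$ satisfies
\begin{equation}\label{dwell}
t|I|\ge\delta\qquad\text{and}\qquad\sum_{n\in I}|a_n-t|\le\eta\,t|I| .
\end{equation}
\end{itemize}

\begin{remark}\label{late}
In (R2) one may require $I\subseteq[N,\infty)$ for any given $N$, with $\delta$ independent of $N$. Indeed, if $tN\le\delta/2$, then deleting the indices below $N$ removes at most half of $I$, so \eqref{dwell} survives with $\delta/2$ and $2\eta$.
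\end{remark}

\begin{proposition}\label{examples}
Assume (H1) and (H4).
\begin{enumerate}
\item If $a_n>0$ and $|1/a_{n+1}-1/a_n|\le\Gamma$ for some $\Gamma$ and all large $n$, then (R1) and (R2) hold.
\item If $na_n\to0$, then both (R1) and (R2) fail.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) For large $n$ we have $|\ln(a_{n+1}/a_n)|\le2\Gamma a_n$. Given $\eta\in(0,1]$, choose $\delta\in(0,1]$ with $e^{2\Gamma\delta}\le1+\eta$. On a sufficiently late interval $J$ with $a(J)\le\delta$, the largest term is at most $1+\eta$ times the smallest. For any $t$ between these two terms,
\[ \sum_{n\in J}|a_n-t|\le\eta\min\{a(J),t|J|\}.\]
A late interval of mass at most $1$ splits into at most $2/\delta+1$ such intervals, which proves (R1). For small $t$ there is a large $m$ with $a_m\ge t>a_{m+1}$. Take $J$ starting with $m,m+1$ and such that $\delta/2\le a(J)\le\delta$. Then $t|J|\ge\delta/4$, which proves (R2).

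(2) Let $\sigma_N=\sup_{n\ge N}na_n$, $N\ge1$. Suppose that at least half of the terms indexed by $J\subseteq[N,\infty)$ are $\ge s>0$. Their indices are at most $\sigma_N/s$, so $s|J|\le2\sigma_N$. Applying this to a median gives $\osc(J)\ge a(J)-2\sigma_N$. Hence the oscillations in any partition of $I\subseteq[N,\infty)$ into $K$ intervals add up to at least $a(I)-2K\sigma_N$, and (R1) fails. If $I\subseteq[N,\infty)$ satisfies \eqref{dwell} with $\eta=1/4$, then at least half of its terms are $\ge t/2$, so $\delta\le4\sigma_N$. By Remark~\ref{late}, (R2) fails.
\end{proof}

Part (1) covers $a_n=c(n+1)^{-q}$ for $0<q\le1$, as well as the coefficients in \eqref{H}. Part (2) covers $a_n=1/(n\ln n)$. The sequence $a_n=2^{-j}$ for $2^j\le n<2^{j+1}$ satisfies (R1), but not (R2), as one sees by taking $t=3\cdot2^{-j}$. All these sequences satisfy (H1), (H2) and (H4).

\section{Comparison of the iteration with the path}\label{comparison}

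Throughout this section the scalars are admissible, $\lambda=\lim_n\lambda_n$, and
\[\varepsilon_N=\sup_{n\ge N}|\lambda_n-\lambda|/\lambda .\]

The two counterexamples below have a common form. For a countable set $\mathcal I$, consider the Banach space $\R\times c_0(\mathcal I)$ with the norm $|\xi|+\|f\|_\infty$, and put
\begin{equation}\label{form}
u=(1,0),\qquad T(\xi,f)=(0,G(\xi,f)).
\end{equation}
This $T$ is nonexpansive provided that $\|G(\xi,f)-G(\xi',f')\|_\infty\le|\xi-\xi'|+\|f-f'\|_\infty$. We have $z_t^1=(t,f)$, where $f$ is the unique solution of $f=(1-t)G(t,f)$. The iterates $y_n=(\xi_n,f_n)$ starting at $u$ satisfy
\begin{align}
\xi_{n+1}&=a_n+(1-a_n)(1-\lambda_n)\xi_n,\label{xi}\\
f_{n+1}&=(1-a_n)\big((1-\lambda_n)f_n+\lambda_nG(\xi_n,f_n)\big).\label{f}
\end{align}
The sequence $(\xi_n)$ does not depend on $G$. The next lemma shows that $G$ can read the current value of $a_n$ from it.

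\begin{lemma}\label{sensor}
We have $\xi_n\to0$ and $|\lambda\xi_n-a_n|\le\rho_na_n+b_n$, where $\rho_n,b_n\ge0$, $\rho_n\to0$ and $\sum_nb_n<\infty$.
\end{lemma}
\begin{proof}
Clearly $\xi_n\in[0,1]$. The numbers $q_n=(1-a_n)(1-\lambda_n)$ tend to $1-\lambda<1$, so $\xi_n\to0$. Moreover,
\[|\xi_{n+2}-\xi_{n+1}|\le q_{n+1}|\xi_{n+1}-\xi_n|+|a_{n+1}-a_n|+|q_{n+1}-q_n| ,\]
so $\sum_n|\xi_{n+1}-\xi_n|<\infty$ by (H2) and (H3). By \eqref{xi}, $(1-q_n)\xi_n=a_n+\xi_n-\xi_{n+1}$. For large $n$ we can therefore take $\rho_n=|\lambda/(1-q_n)-1|$ and $b_n=(1+\rho_n)|\xi_{n+1}-\xi_n|$. For the remaining $n$ take $\rho_n=0$ and $b_n=1$.
\end{proof}

\subsection{From the path to the iteration}

\begin{theorem}\label{forward}
The following are equivalent.
\begin{enumerate}
\item (R1) holds.
\item For every problem, $z_t^\lambda\to p$ implies $y_n\to p$.
\item For every problem in a Banach space, if $(z_t^1)$ converges, then $(y_n)$ converges.
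\end{enumerate}
\end{theorem}
\begin{proof}
(1)$\Rightarrow$(2). Let $\eta\in(0,1]$ and take $K$ from (R1). For large $n$ choose $m=m(n)$ such that $I=[m,n)$ has $1/2\le a(I)\le1$. By (H1), $m\to\infty$ as $n\to\infty$. Put
\[\omega_m=\sup\{d(z_t^\lambda,p):0\le t\le\textstyle\sup_{i\ge m}a_i\},\]
so that $\omega_m\to0$. Partition $I$ as in (R1), and let $J=[k,l)$ be one of the parts, with median $t$. Apply \eqref{key} along $J$ with this $t$, and use $t|J|\le a(J)+\osc(J)$. We obtain
\[ d(y_l,p)\le e^{-a(J)}d(y_k,p)+2\omega_m+D\osc(J)+D\varepsilon_m\big(a(J)+\osc(J)\big).\]
Combining these inequalities for all parts gives
\[ d(y_n,p)\le e^{-1/2}d(y_m,p)+2K\omega_m+D(\eta+2\varepsilon_m).\]
Hence $(1-e^{-1/2})\limsup_nd(y_n,p)\le D\eta$, and $\eta$ is arbitrary.

(2)$\Rightarrow$(3) follows from Proposition~\ref{repar}.

(3)$\Rightarrow$(1). Suppose that (R1) fails for some $\eta\in(0,1]$. We construct a mapping $G$ that performs the dynamic programming step for fitting a step function to $(a_n)$, with a penalty for every jump.

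\emph{Choice of blocks.} For $j\ge1$ choose $N_j\ge j$ such that $a_n\le\eta/(2j)$ and $\lambda_n\ge\lambda/2$ for $n\ge N_j$, and
\[\sup_{n\ge N_j}\rho_n+\sum_{n\ge N_j}b_n\le\frac\eta{8j}.\]
There is an interval $I_j\subseteq[N_j,\infty)$ with $a(I_j)\le1$ that has no partition into at most $j$ intervals of total oscillation at most $\eta$. Going from left to right, cut from $I_j$ shortest intervals of oscillation at least $\eta/(2j)$ for as long as possible, and call them \emph{blocks}. Adding one index of $I_j$ raises an oscillation by at most $\eta/(2j)$. So each block, and the remainder if there is one, has oscillation at most $\eta/j$. Therefore there are at least $j$ blocks.

Choose an integer $M_j\ge8j|I_j|/\eta$, and for $0\le r<M_j$ let
\[\ell_{j,r}(\xi)=\dist\big(\lambda\xi,\,[r/M_j,(r+1)/M_j]\big).\]
Then $\ell_{j,r}(\xi_n)\ge|a_n-r/M_j|-|\lambda\xi_n-a_n|-1/M_j$. By Lemma~\ref{sensor}, for every block $B$ of $I_j$ and every $r$,
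\begin{equation}\label{block}
\sum_{n\in B}\lambda_n\ell_{j,r}(\xi_n)\ge\frac\lambda2\Big(\frac\eta{2j}-\frac\eta{8j}-\frac\eta{8j}\Big)=\frac{\lambda\eta}{8j}=:c_j .
\end{equation}

\emph{The mapping.} In \eqref{form} take $\mathcal I=\{(j,r):j\ge1,\ 0\le r<M_j\}$ and
\[ G(\xi,f)(j,r)=\min\Big\{f(j,r)+\ell_{j,r}(\xi),\ \min_{r'}f(j,r')+\frac1j\Big\}.\]
This number lies within $1/j$ of $\min_{r'}f(j,r')$, so $G(\xi,f)\in c_0(\mathcal I)$. The required Lipschitz inequality is immediate. For $t\in(0,1]$ and each $j$, one of the numbers $\ell_{j,r}(t)$ vanishes. Substitution then shows that $z_t^1=(t,f)$ with
\[ f(j,r)=(1-t)\min\{\ell_{j,r}(t)/t,\ 1/j\}.\]
As $t\to0$, this tends to $0$ for $r=0$ and to $1/j$ for $r\ge1$, and it always lies in $[0,1/j]$. Hence the path converges in norm, and its limit is a fixed point of $T$.

\emph{Divergence of the iteration.} All $f_n$ are nonnegative. Fix $j$ and let $\mu_n=\min_rf_n(j,r)$. For $n\in I_j$ we have $\lambda_n/j\ge c_j$, so \eqref{f} gives
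\[ f_{n+1}(j,r)\ge(1-a_n)\min\{f_n(j,r)+\lambda_n\ell_{j,r}(\xi_n),\ \mu_n+c_j\}.\]
Let $[m,m')$ be a block and put $\Pi_n=\prod_{m\le i<n}(1-a_i)$. By induction on $n\in[m,m']$,
\[ f_n(j,r)\ge\Pi_n\Big(\mu_m+\min\Big\{c_j,\sum_{m\le i<n}\lambda_i\ell_{j,r}(\xi_i)\Big\}\Big)\quad\text{for all }r .\]
By \eqref{block}, $\mu_{m'}\ge\Pi_{m'}(\mu_m+c_j)$. Apply this to the first $j$ blocks, and use $a(I_j)\le1$ and $1-a\ge4^{-a}$ for $0\le a\le1/2$. We obtain $n_j\ge j$ with
\[ f_{n_j}(j,0)\ge jc_j/4=\lambda\eta/32 .\]
On the other hand, for fixed $j$ and large $n$ we have $\ell_{j,0}(\xi_n)=0$, so $f_{n+1}(j,0)\le(1-a_n)f_n(j,0)$. Thus $f_n(j,0)\to0$ by (H1). It follows that $\limsup_n\|y_n-y_{n_j}\|\ge\lambda\eta/32$ for every $j$, and $(y_n)$ is not Cauchy.
\end{proof}

\subsection{From the iteration to the path}

\begin{theorem}\label{backward}
The following are equivalent.
\begin{enumerate}
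\item (R2) holds.
\item For every problem, $y_n\to p$ implies $z_t^\lambda\to p$.
\item For every problem in a Banach space, if $(y_n)$ converges, then $(z_t^1)$ converges.
\end{enumerate}
\end{theorem}
\begin{proof}
(1)$\Rightarrow$(2). Let $\eta\in(0,1/2)$, take $\delta$ as in Remark~\ref{late}, and put $\omega_N=\sup_{n\ge N}d(y_n,p)$. For small $t$ let $I\subseteq[N,\infty)$ satisfy \eqref{dwell}. With $d_n=d(y_n,z_t^\lambda)$, inequality \eqref{key} gives
\[ a_nd_n\le d_n-d_{n+1}+D(|a_n-t|+\varepsilon_Nt)\qquad(n\in I).\]
Sum over $I$ and use $|d_n-d(p,z_t^\lambda)|\le\omega_N$ to get
\[ a(I)\big(d(p,z_t^\lambda)-\omega_N\big)\le2\omega_N+D(\eta+\varepsilon_N)t|I| .\]
Since $a(I)\ge t|I|/2\ge\delta/2$,
\[\limsup_{t\to0}d(p,z_t^\lambda)\le(1+4/\delta)\omega_N+2D(\eta+\varepsilon_N).\]
Let $N\to\infty$ and then $\eta\to0$.

(2)$\Rightarrow$(3) follows from Proposition~\ref{repar}.

(3)$\Rightarrow$(1). Suppose that (R2) fails for some $\eta\in(0,1)$. For $j\ge1$ choose $t_j\in(0,\lambda/(2j))$ such that no interval satisfies \eqref{dwell} with $t=t_j$ and $\delta=1/j$. Considering the cases $t_j|I|\ge1/j$ and $t_j|I|<1/j$, we see that
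\begin{equation}\label{nogain}
\sum_{n\in I}(\eta t_j-|a_n-t_j|)\le\frac1j\qquad\text{for every interval }I.
\end{equation}
In \eqref{form} take $\mathcal I=\N^*$ and
\[ G(\xi,f)(j)=\big(f(j)+\varphi_j(\xi)\big)^+,\qquad\varphi_j(\xi)=\frac{\eta t_j}2-|\lambda\xi-t_j| .\]
As $0\le G(\xi,f)(j)\le|f(j)|+t_j$, the values of $G$ lie in $c_0$. The mapping $T$ is nonexpansive and fixes $0$.

\emph{Divergence of the path.} We have $z_t^1=(t,f)$ with $f(j)=(1-t)\varphi_j(t)^+/t$. This coordinate is at least $\lambda\eta/4$ at $t=t_j/\lambda$, and it vanishes for $t\le t_j/(2\lambda)$. So the path is not Cauchy.

\emph{Convergence of the iteration.} Choose $\rho\in(0,1)$ with $(1+\rho)(\eta/2+\rho)\le(1-\rho)^2\eta$. Let $N$ be so large that $\varepsilon_N\le\rho$ and $\rho_n\le\rho$ for $n\ge N$. By Lemma~\ref{sensor} and the inequality $a_n\le t_j+|a_n-t_j|$, for $n\ge N$ and all $j$,
\[\varphi_j(\xi_n)\le(\eta/2+\rho)t_j-(1-\rho)|a_n-t_j|+b_n .\]
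Consequently $\lambda_n\varphi_j(\xi_n)\le\lambda(1-\rho)^2(\eta t_j-|a_n-t_j|)+b_n$. By \eqref{nogain},
\begin{equation}\label{gain}
\sum_{n\in I}\lambda_n\varphi_j(\xi_n)\le\frac1j+\sum_{n\ge N}b_n\qquad\text{for every interval }I\subseteq[N,\infty).
\end{equation}
All $f_n$ are nonnegative. If $f_n(j)+\varphi_j(\xi_n)\ge0$, then \eqref{f} gives $f_{n+1}(j)\le f_n(j)+\lambda_n\varphi_j(\xi_n)$. Otherwise $f_{n+1}(j)\le f_n(j)\le t_j+\xi_n$. Go back from $n$ to the last step of the second kind after $N$, or to $N$ if there is none, and apply \eqref{gain}. This yields
\[ f_n(j)\le f_N(j)+t_j+\frac1j+\sup_{i\ge N}\xi_i+\sum_{i\ge N}b_i\qquad(n\ge N).\]
Given $\varepsilon>0$, choose $N$ such that the last two terms add up to at most $\varepsilon$. Since $f_N\in c_0$, all but finitely many $j$ satisfy $f_n(j)\le2\varepsilon$ for every $n\ge N$. For each remaining $j$ we eventually have $\varphi_j(\xi_n)\le0$, hence $f_{n+1}(j)\le(1-a_n)f_n(j)$, and so $f_n(j)\to0$. Therefore $y_n\to0$.
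\end{proof}

\section{The role of the Mann step}

For a problem $(C,T,u)$ define
\[ E(C,T,u)=\{\lambda\in(0,1]:(z_t^\lambda)\text{ converges}\}.\]
By Section~\ref{comparison}, for admissible scalars satisfying (R1) and (R2), the sequence $(y_n)$ converges if and only if $\lim_n\lambda_n\in E(C,T,u)$. Its limit is then that of the corresponding path. In a consistent space, Proposition~\ref{repar} shows that $E(C,T,u)$ is either empty or all of $(0,1]$. Without consistency the situation is as follows.

\begin{theorem}\label{closed}
For every problem, $E(C,T,u)$ is closed in $(0,1]$. Conversely, there are a compact $W$-hyperbolic space $C$, contained isometrically in a four-dimensional normed space, and a point $u\in C$ with these properties.
\begin{enumerate}
\item For some nonexpansive $T:C\to C$, all the paths $(z_t^\lambda)$ converge, and distinct values of $\lambda$ give distinct limits.
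\item Every closed subset $E$ of $(0,1]$ equals $E(C,T,u)$ for some nonexpansive $T:C\to C$ having fixed points.
\end{enumerate}
\end{theorem}
\begin{proof}
Taking $s=t$ and $x=z_t^\mu$ in \eqref{key} gives $d(z_t^\mu,z_t^\lambda)\le D|\mu-\lambda|/\lambda$ for all $t$. A uniform limit of convergent paths converges, so $E(C,T,u)$ is closed.

\emph{The space.} Give $\R^4$ the norm $\|v\|=4|v_1|+\max\{|v_2|,|v_3|\}+|v_4|$, and let
\[ X=\{v:3v_3\ge-|v_2|\},\qquad P(v)=\Big(v_1,\ v_2,\ \max\Big\{v_3,-\frac{|v_2|+v_3}2\Big\},\ v_4\Big).\]
The third coordinate of $P$ is $1$-Lipschitz in $(v_2,v_3)$ for the maximum norm, so $P$ is nonexpansive. It fixes $X$. If $v_3<-|v_2|/3$, then $-(|v_2|+v_3)/2>-|v_2|/3$, so $P$ maps $\R^4$ into $X$. By Lemma~\ref{retract}, $X$ is $W$-hyperbolic. Let
\[ u=(1,3,-1,0),\qquad C=\{v\in X:\|v\|\le7\}.\]
Then $C$ is compact and convex, and it contains $u$.

\emph{The mappings.} Let $\varphi:\R^2\to\R$ satisfy $\varphi(0,0)=0$ and $|\varphi(\xi,s)-\varphi(\xi',s')|\le|\xi-\xi'|+|s-s'|$. Define
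\[ Tv=\big(0,\ -3v_1,\ -|v_1|,\ v_4+\varphi(v_1,v_3)\big).\]
The values of $T$ lie in $X$, and
\[\|Tv-Tv'\|\le3|v_1-v_1'|+|v_4-v_4'|+|v_1-v_1'|+|v_3-v_3'|\le\|v-v'\| .\]
Since $T0=0$, we have $T(C)\subseteq C$. Letting one coordinate accumulate a Lipschitz function of the others is in the spirit of the counterexamples of Kohlberg and Neyman \cite{KohNey81}.

\emph{The paths.} Put $\kappa(\lambda)=2\lambda/(3-\lambda)$, an increasing homeomorphism of $[0,1]$. We claim that, for fixed $\lambda\in(0,1]$ and $\xi=t/\lambda$,
\begin{equation}\label{path}
z_t^\lambda=\Big(0,0,0,\frac{\varphi(\xi,\kappa(\lambda)\xi)}\xi\Big)+O(t)\qquad(t\to0).
\end{equation}
Let
\[ s=\kappa(\lambda)\xi=\frac{2t}{3-\lambda},\qquad w=\frac{\varphi(\xi,s)}{\xi},\qquad v=(\xi,0,s,w).\]
As $|w|\le2$, we have $v\in C$ for small $t$. Now $Tv=(0,-3\xi,-\xi,(1+\xi)w)$, so the linear combination of $v$ and $Tv$ is
\[ (1-\lambda)v+\lambda Tv=\big(\xi-t,\ -3t,\ (1-\lambda)s-t,\ (1+t)w\big).\]
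This point lies in $X$, and hence it equals $T_\lambda v$. Using $(1-\lambda)s-2t=-2s$, we find
\[ tu+(1-t)T_\lambda v=(\xi,0,-2s,w)+O(t^2).\]
Since $P(\xi,0,-2s,w)=v$ and $P$ is nonexpansive, $\|\Phi_{t,\lambda}v-v\|=O(t^2)$. By \eqref{approx}, $\|z_t^\lambda-v\|=O(t)$, which proves \eqref{path}.

For (1), take $\varphi(\xi,s)=s$. Then $z_t^\lambda\to(0,0,0,\kappa(\lambda))$.

For (2), let $F=\kappa(E)\cup\{0\}$, a closed subset of $[0,1]$, and let $Q=\{0\}\cup\{2^k:k\in\mathbb Z\}$. The function
\[\varphi(\xi,s)=\min\Big\{\min_{c\in F}|s-c\xi|,\ \dist(\xi,Q)\Big\}\]
has the required properties. The last coordinate of the main term in \eqref{path} is
\[\min\{\dist(\kappa(\lambda),F),\ \dist(\xi,Q)/\xi\}.\]
It vanishes identically if $\lambda\in E$. If $\lambda\notin E$, it is $0$ at $\xi=2^{-k}$ and equals the positive constant $\min\{\dist(\kappa(\lambda),F),1/3\}$ at $\xi=3\cdot2^{-k}$. Thus the path converges exactly when $\lambda\in E$.
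\end{proof}

For $E=\{1\}$, the Halpern iteration converges, while every constant Mann coefficient $\lambda<1$ makes it diverge. For $E=\{1/2\}$, the Halpern iteration diverges, and the coefficient $1/2$ is the only one that restores convergence.

We can now answer the question of the introduction.

\begin{theorem}\label{main}
Let the scalars be admissible. Let $\mathcal K$ be either the class of all problems in Banach spaces or the class of all problems in consistent spaces.
\begin{enumerate}
\item Convergence of $(h_n)$ implies convergence of $(y_n)$ for every problem in $\mathcal K$ if and only if (R1) holds.
\item Convergence of $(y_n)$ implies convergence of $(h_n)$ for every problem in $\mathcal K$ if and only if (R2) holds.
\item Convergence of $(y_n)$ is equivalent to convergence of $(h_n)$ for every problem in every $W$-hyperbolic space if and only if (R1), (R2) and (H6) hold.
\end{enumerate}
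In each case, under the stated conditions, the two limits coincide. The same assertions hold with the Tikhonov-Mann iteration $(x_n)$ in place of $(y_n)$.
\end{theorem}
\begin{proof}
The scalars of $(h_n)$ are admissible and satisfy (R1) and (R2), by Proposition~\ref{examples}. By Theorems~\ref{forward} and~\ref{backward}, $h_n\to p$ if and only if $z_t^1\to p$. Assertions (1) and (2) now follow from the same two theorems and Proposition~\ref{repar}. The sufficiency in (3) is the case $\lambda=1$ of those theorems.

If the equivalence in (3) holds, then (R1) and (R2) hold by (1) and (2). Apply the equivalence to the problem of Theorem~\ref{closed} with $E=\{1\}$. There $(h_n)$ converges, hence so does $(y_n)$, and Theorem~\ref{backward} gives $\lim_n\lambda_n\in E$. This is (H6).
\end{proof}

\section{Rates of metastability}\label{meta}

A \emph{rate of metastability} for a sequence $(w_n)$ is a mapping $\Omega:\N\times\N^\N\to\N$ such that, for all $k$ and $g$, some $N\le\Omega(k,g)$ satisfies $d(w_i,w_j)\le1/(k+1)$ for all $i,j\in[N,N+g(N)]$.

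In this section $\lambda_n=\lambda\in(0,1]$ and $\beta_n=1-2/n$ for $n\ge2$, so that $y_n=\Phi_{2/n,\lambda}y_{n-1}$ for $n\ge2$. Put $\zeta_n^\lambda=z^\lambda_{2/n}$ for $n\ge2$ and $\zeta_0^\lambda=\zeta_1^\lambda=u$.

\begin{lemma}\label{local}
For all $p\in C$ and all integers $K\ge3$ and $n\ge2K$,
\begin{align*}
d(y_n,p)&\le2K\max_{n/K\le i\le n}d(\zeta^\lambda_i,p)+\frac{3D}K,\\
d(\zeta^\lambda_n,p)&\le2K\max_{n/K\le i\le n}d(y_i,p)+\frac{3D}K .
\end{align*}
\end{lemma}
\begin{proof}
Let $1\le m<l$. For $m<i\le l$, inequality \eqref{key} with $t=2/l$, multiplied by $i(i-1)$, gives
\[ i(i-1)d(y_i,\zeta^\lambda_l)\le(i-1)(i-2)d(y_{i-1},\zeta^\lambda_l)+2D(l-i).\]
Summing over $i$, we get
\begin{equation}\label{tele}
l(l-1)d(y_l,\zeta^\lambda_l)\le m(m-1)d(y_m,\zeta^\lambda_l)+D(l-m)^2 .
\end{equation}
In each of the two assertions, write $\omega$ for the maximum on the right.

For the first, let $n_i=\lceil in/K\rceil$ and $e_i=n_i(n_i-1)d(y_{n_i},p)$ for $1\le i\le K$. Both $n_1$ and the gaps $n_i-n_{i-1}$ are at most $3n/(2K)$. So $e_1\le9Dn^2/(4K^2)$, and \eqref{tele} gives
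\[ e_i\le e_{i-1}+2n(n-1)\omega+9Dn^2/(4K^2).\]
Add these inequalities and divide by $n(n-1)$, noting that $n/(n-1)\le4/3$.

For the second, let $r=\lceil n/K\rceil$ and $m=n-r$, so that $m\ge n/K$. By \eqref{tele} with $l=n$,
\[ r(n+m-1)\,d(\zeta_n^\lambda,p)\le2n(n-1)\omega+Dr^2 .\]
Hence $d(\zeta^\lambda_n,p)\le2n\omega/r+Dr/n\le2K\omega+3D/(2K)$.
\end{proof}

\begin{proposition}\label{meta1}
If $\Omega$ is a rate of metastability for one of $(y_n)$, $(\zeta_n^\lambda)$, then
\[\Omega'(k,g)=K\big(\Omega(8K(k+1)-1,\tilde g)+2\big)\]
is a rate for the other, where $K=12D(k+1)$ and $\tilde g(N)=K(N+2)+g(K(N+2))$.
\end{proposition}
\begin{proof}
Let $N$ be given by $\Omega$ for $8K(k+1)-1$ and $\tilde g$, and let $p$ be the $N$th term of the first sequence. Put $N'=K(N+2)$. For $n\in[N',N'+g(N')]$ we have $[n/K,n]\subseteq[N,N+\tilde g(N)]$. By Lemma~\ref{local}, the $n$th term of the other sequence lies within $\frac1{4(k+1)}+\frac1{4(k+1)}$ of $p$.
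\end{proof}

\begin{proposition}\label{meta2}
Let the space be consistent, let $\Lambda\ge1/\lambda$ be an integer, and put $q=3D(k+1)$.
\begin{enumerate}
\item If $\Omega$ is a rate of metastability for $(\zeta_n^1)$, then $\Lambda(\Omega(3k+2,g_1)+q)$ is one for $(\zeta_n^\lambda)$, where $g_1(N)=\Lambda(N+q)+g(\Lambda(N+q))$.
\item If $\Omega$ is a rate of metastability for $(\zeta_n^\lambda)$, then $\Omega(3k+2,g_2)+q$ is one for $(\zeta_n^1)$, where $g_2(N)=\Lambda(N+q+g(N+q))$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $n\ge2$ let $\nu=2+\lambda(n-2)$ and $n'=\lceil\nu\rceil$. The mapping $n\mapsto n'$ is onto $\{2,3,\dots\}$ and satisfies $n/\Lambda\le n'\le n$. By Proposition~\ref{repar}, $\zeta_n^\lambda=z^1_{2/\nu}$. By \eqref{key}, $d(z^1_s,z^1_t)\le D|s-t|/s$. Therefore $d(\zeta_n^\lambda,\zeta^1_{n'})\le D/n'$, which is at most $\frac1{3(k+1)}$ when $n'\ge q$.

Let $N$ be given by $\Omega$. In (1), put $N'=\Lambda(N+q)$. Then $n\in[N',N'+g(N')]$ implies $N+q\le n'\le g_1(N)$. In (2), put $N'=N+q$. Then every element of $[N',N'+g(N')]$ is $n'$ for some $n$ with $N\le n\le g_2(N)$. In both cases the triangle inequality completes the proof.
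\end{proof}

In a consistent space, composing Propositions~\ref{meta1} and~\ref{meta2} turns a rate of metastability for the ordinary Halpern iteration with coefficients $2/n$ into one for the modified Halpern iteration, and conversely. By \cite[Proposition~5.1]{CKL}, the same is true for the Tikhonov-Mann iteration. Apart from the given rate, the resulting rates depend only on $D$ and $\Lambda$. No such transformation exists in general $W$-hyperbolic spaces: by Theorem~\ref{closed}, either sequence can be Cauchy without the other being so.

\section{Conclusions}

There are exactly two obstacles to reducing the modified Halpern and Tikhonov-Mann iterations, with admissible scalars, to the Halpern iteration. The first comes from the anchoring coefficients. It is already present in Banach spaces and is described by (R1) and (R2). The second comes from the Mann step. It is absent in consistent spaces, while in general $W$-hyperbolic spaces it is absent only when $\lambda_n\to1$.

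Two questions remain open. Our proofs of the necessity of (R1) and (R2) use an equivalent norm on $c_0$, and we do not know the exact conditions when only finite-dimensional normed spaces are allowed. We have also compared each choice of scalars only with the Halpern iteration. It would be interesting to characterize the pairs of admissible choices such that convergence for the first implies convergence for the second.

\end{document}
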